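# The Oracle Complexity of Balancing Normalized Subgradients in Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Subgradient methods for quasiconvex multiobjective optimization move along a weighted sum of Plastria subgradients. When these have a common length, the rest points are Pareto efficient solutions known as directional equilibria. We study how many first-order oracle calls are needed, independently of the dimension, to bring a natural equilibrium gap below $\varepsilon$. The feasible set is convex with radius one, and the objectives are Lipschitz and essentially quasiconvex, with sets of minimizers that have empty interior. For two objectives, $O(\varepsilon^{-4})$ calls suffice. For any fixed number $m\ge3$ of objectives and any fixed positive weights, the complexity is $\exp(\Theta(1/\varepsilon))$, so the optimal rate after $k$ calls is $1/\log k$. The lower bound holds for randomized methods and smooth objectives in dimension $O(\varepsilon^{-3})$, even if the method may choose any weights above a fixed positive bound. The upper bounds need no hypothesis on the iterates.

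**Keywords** Multiobjective optimization · Quasiconvex functions · Plastria subdifferential · Directional equilibrium · Oracle complexity

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 65K05

## 1 Introduction

A multiobjective optimization problem usually has many Pareto efficient solutions, and the most common way to choose among them is to give each objective a positive weight. For convex objectives this produces a convex problem, which the subgradient method solves at the rate $k^{-1/2}$. The same rate is available for a single quasiconvex objective [15]. A weighted sum of quasiconvex functions, however, need not be quasiconvex.

Building on [1, 2, 4], Zhao, Köbis, Yao and Yao [21] therefore apply the weights to subgradients in the sense of Plastria [17]. They prove that their projected method converges to an efficient point under two hypotheses, one of which is that some feasible point dominates all the iterates. They leave the rate of convergence of this method and its extensions for future work.

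A Plastria subgradient remains one when it is lengthened, so the weights have a meaning only once its length is fixed. The canonical length is the Lipschitz constant. The method then aggregates unit normals to the sublevel sets, and with constant weights it can converge only to a point where these normals balance the constraint.

Such points have been studied in collective choice since the work of Hylland and Zeckhauser [13], and Chung and Duggan [3] call them *directional equilibria*. They exist and are efficient under mild assumptions. Garg et al. [8] record as an open question whether iterations of this kind converge to them outside special cases. Related direction-based procedures appear in bargaining [9]. The complexity theory of multiobjective gradient methods [5, 18] concerns Pareto criticality, where the multipliers are unrestricted. We know of no dimension-free complexity bound, upper or lower, for directional equilibria of general quasiconvex objectives.

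In this paper, we determine the optimal rate for three or more objectives and show that the case of two is different. Accuracy is measured by a gap $\Gamma_\lambda$ that vanishes exactly at the equilibria with weights $\lambda$. Suppose that the feasible set is convex with radius one, and that the $m$ objectives are Lipschitz and essentially quasiconvex, with sets of minimizers that have empty interior. We prove the following.

- For $m=2$, a point with $\Gamma_\lambda\le\varepsilon$ can be found with $O(\varepsilon^{-4})$ oracle calls (Theorem 4.1).
- For every $m\ge2$, it can be found with $\exp(O(m^32^m/\varepsilon))$ calls, and also with $m^{\lceil\varepsilon^{-2}\rceil}$ calls. The same calls serve all weights at once (Theorem 4.2).
- For $m\ge3$, every randomized method needs $\exp(c\,\omega^2/\varepsilon)$ calls to find such a point for some weights $\lambda_i\ge\omega$, provided $\varepsilon\le c\,\omega^2$. Here $c>0$ is an absolute constant (Theorem 5.1).

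In particular, for $m\ge3$, no rule for the step sizes, index sets and weights gives the method of [21] a dimension-free polynomial rate in this gap. The lower bound concerns weights on unit normals that are bounded away from zero. It does not say that an arbitrary, approximately efficient point is hard to find.

The results have a common explanation. Matching $m$ weights is a fixed point problem of dimension $m-1$ in the space of objective levels. In dimension one it can be solved by bisection, whereas in dimension two its cost is polynomial in the side of the grid [7, 12]. We show that the effective side is $\exp(\Theta(1/\varepsilon))$. This comes from the known fact that an order on $N$ points can be represented by half-spaces with margin of order $1/\log N$, and no better [6]. Our fixed point step is in the spirit of Scarf [19], and the enumeration of short certificates recalls [16].

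Section 2 introduces the gap and the tools we use. The algorithms are stated in Sect. 3 and analyzed in Sect. 4. Section 5 constructs the worst-case examples, and Sect. 6 lists the questions that remain.

## 2 Preliminaries and Auxiliary Results

Vectors in $\mathbb R^m$ are compared componentwise, and $\Lambda$ is the set of vectors in $\mathbb R^m$ with positive entries that sum to one. We consider
$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m),\quad m\ge2 .$$
A point $x\in C$ is *Pareto efficient* if no $y\in C$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. We write $P_C$ for the projection onto $C$ and $N_C$ for its normal cone. A quasiconvex function is *essentially quasiconvex* if its local minimizers are global.

**Assumption 2.1** The set $C\subseteq\mathbb R^n$ is closed and convex, and lies in the unit ball around a known point $w_0\in C$. Each $f_i:\mathbb R^n\to\mathbb R$ is essentially quasiconvex and $L$-Lipschitz, and its set of global minimizers, which may be empty, has empty interior.

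Other radii are covered by scaling $\varepsilon$. Put $S_i(x)=\{y:f_i(y)\le f_i(x)\}$ and
$$G_i(x)=\{g:\|g\|=1,\ \langle g,y-x\rangle\le0\ \text{ for all }y\in S_i(x)\}.$$
The Plastria subdifferential used in [21] is
$$\partial^{\le}f_i(x)=\{s:\langle s,y-x\rangle\le f_i(y)-f_i(x)\ \text{ for all }y\in S_i(x)\}.$$

**Proposition 2.1** *Every $x$ is a boundary point of $S_i(x)$. The map $G_i$ has nonempty values and a closed graph, and $LG_i(x)$ is the set of elements of $\partial^{\le}f_i(x)$ of norm $L$.*

*Proof* If $x$ is a global minimizer, it is a boundary point by assumption. Otherwise $S_i(x)$ is the closure of the nonempty open convex set $U=\{f_i<f_i(x)\}$, so its interior is $U$, which does not contain $x$. In both cases $G_i(x)\neq\emptyset$.

Let $x_k\to x$. In the first case $S_i(x)\subseteq S_i(x_k)$, and in the second each point of $U$ eventually lies in $S_i(x_k)$. This gives the closed graph.

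If $g\in G_i(x)$, $y\in S_i(x)$ and $\tau>\langle g,x-y\rangle$, then $y+\tau g\notin S_i(x)$. Hence $f_i(x)<f_i(y)+L\tau$, and so $Lg\in\partial^{\le}f_i(x)$. The converse is immediate. □

An *oracle call* at $z$ returns $F(z)$ and one vector $g_i(z)\in G_i(z)$ for each $i$. Complexity means the number of oracle calls.

The *depth* of $y$ in $S_i(x)$ is the oriented distance of Hiriart-Urruty [11] with its sign reversed:
$$D_i(y;x)=\operatorname{dist}(y,\mathbb R^n\setminus S_i(x))-\operatorname{dist}(y,S_i(x))=\inf_{\|g\|=1}\ \sup_{z\in S_i(x)}\langle g,z-y\rangle .$$
It is concave in $y$ and vanishes at $y=x$. The second expression shows that
$$D_i(y;x)\le\langle g,z-y\rangle\qquad\text{whenever } f_i(z)\ge f_i(x),\ g\in G_i(z).\tag{1}$$

**Definition 2.1** For $\lambda\in\Lambda$, a point $x\in C$ is a *$\lambda$-equilibrium* if
$$0\in\sum_i\lambda_i\operatorname{conv}G_i(x)+N_C(x).$$
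The *gap* of $x\in C$ is
$$\Gamma_\lambda(x)=\max_{y\in C}\sum_i\lambda_iD_i(y;x)\ \ge0 .$$

For affine objectives with unit gradients, $\Gamma_\lambda$ is the optimality gap of the weighted sum. For one objective, similar level-set measures are used in [15, 20].

**Proposition 2.2** *Let $x\in C$ and $\lambda\in\Lambda$.*

(i) *$\Gamma_\lambda(x)=0$ if and only if $x$ is a $\lambda$-equilibrium.*

(ii) *If $y\in C$ and $F(y)\le F(x)$, then $\sum_i\lambda_i(f_i(x)-f_i(y))\le L\,\Gamma_\lambda(x)$. In particular, equilibria are Pareto efficient.*

(iii) *If $g_i\in\operatorname{conv}G_i(x)$ for all $i$, then $\Gamma_\lambda(x)\le2\operatorname{dist}\big(0,\sum_i\lambda_ig_i+N_C(x)\big)$.*

*Proof* The function $-D_i(\cdot\,;x)$ is a supremum of affine functions, indexed upper semicontinuously by the unit sphere. The indices active at $x$ form $G_i(x)$, so its subdifferential at $x$ is $\operatorname{conv}G_i(x)$. Thus (i) is the optimality condition for the maximum that defines $\Gamma_\lambda(x)$.

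For $y\in S_i(x)$, the Lipschitz property gives $f_i(x)-f_i(y)\le LD_i(y;x)$, which proves (ii). Part (iii) follows from (1) with $z=x$, since $C$ has diameter at most 2. □

Equilibria are the only possible limits of the method of [21] in its canonical form.

**Proposition 2.3** *Run [21, Algorithm 3.1] with all objectives in every step, subgradients $Lg_i(x_k)$, and weights $\lambda^k_i\ge\omega>0$. If $x_k\to\bar x$, then $\bar x$ is a $\lambda$-equilibrium for some $\lambda\in\Lambda$ with all $\lambda_i\ge\omega$. If the weights are constant, $\lambda$ can be taken equal to them.*

*Proof* By [21, Proposition 4.2], there are $\theta_k\ge0$ and $\alpha_k$, with $\sum\theta_k=\infty$ and $\sum\alpha_k^2<\infty$, such that for all $y\in C$
$$2\theta_k\sum_i\lambda_i^k\langle g_i(x_k),x_k-y\rangle\le\|x_k-y\|^2-\|x_{k+1}-y\|^2+8\alpha_k^2 .$$
Proposition 2.1 and (1) give $\liminf_k\langle g_i(x_k),x_k-y\rangle\ge D_i(y;\bar x)$. Sum over $k$ and divide by the sum of the $\theta_k$. Any cluster point $\lambda$ of the $\theta$-weighted averages of the $\lambda^k$ then satisfies $\sum_i\lambda_iD_i(y;\bar x)\le0$ for all $y\in C$. □

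We shall use three published results.

**Proposition 2.4** (Hilbert's inequality [10]) *For vectors $u_1,\dots,u_\ell,v_1,\dots,v_\ell$ in a Euclidean space,*
$$\Big|\sum_{j\ne k}\frac{\langle u_k,v_j\rangle}{k-j}\Big|\le\pi\Big(\sum_k\|u_k\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

The vector form follows from the scalar one by summing over coordinates.

**Proposition 2.5** [14] *Let $W$ be a set of finitely many, and at least two, vectors in a Euclidean unit ball, and let $0<\theta<1/2$. There is a linear map into $\mathbb R^s$, with $s=O(\theta^{-2}\log\#W)$, that changes $\langle u,v\rangle$ by at most $\theta$ for all $u,v\in W$.*

Let $V_K=\{v\in\mathbb Z_+^3:v_1+v_2+v_3=K\}$. Two points of $V_K$ are *adjacent* if their $\ell_\infty$ distance is one. A *Sperner coloring* is a map $\sigma:V_K\to\{1,2,3\}$ such that $\sigma(v)\ne i$ whenever $v_i=0$.

**Proposition 2.6** [7, Theorem 8] *A randomized algorithm that, for every Sperner coloring of $V_K$, finds three mutually adjacent points of distinct colors with probability at least $2/3$ must query $\Omega(\sqrt K)$ colors.*

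## 3 The Algorithms

Throughout, $0<\varepsilon\le1$, and $X\subseteq C$ is the finite set of points queried so far. A *cut* is a pair $(i,z)$ with $z\in X$, and its *slack* is
$$h_{i,z}(y)=\langle g_i(z),z-y\rangle .$$
A *level* is a vector $t\in[-\infty,\infty]^m$. The cut $(i,z)$ is *valid* at $t$ if $f_i(z)\ge t_i$. It is then valid at all lower levels.

A *certificate* is a probability distribution $\nu$ on the cuts. It is valid at $t$ if every cut in its support is. Its *value* and its *weight vector* $\mu(\nu)$ are
$$\max_{y\in C}\sum_{i,z}\nu(i,z)h_{i,z}(y)\qquad\text{and}\qquad\mu_i(\nu)=\sum_z\nu(i,z).$$
By the minimax theorem, the least value of a certificate valid at $t$ is
$$r_X(t)=\max_{y\in C}\ \min\{h_{i,z}(y):(i,z)\text{ is valid at }t\},$$
where $\min\emptyset=+\infty$.

A level $t$ is *attained* if $F(x)\le t$ for some $x\in X$. It is *$\varepsilon$-settled* if it is attained or $r_X(t)\le\varepsilon$. Both properties persist when $X$ grows.

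Given a horizon $T$, a *path of length $s$* starts at $w_0$ and is determined by indices $i_0,\dots,i_{s-1}$ through
$$w_{k+1}=P_C\big(w_k-T^{-1/2}g_{i_k}(w_k)\big).\tag{2}$$
This is the iteration of [21] with singleton index sets and a constant step. The *certificate of a path* is the uniform average of its cuts $(i_k,w_k)$, $k<s$.

All three algorithms end by returning a point $x\in X$ that minimizes
$$\widehat\Gamma_\lambda(x)=\max_{y\in C}\sum_i\lambda_i\min\{h_{i,z}(y):z\in X,\ f_i(z)\ge f_i(x)\}.\tag{3}$$
This takes one concave maximization for each $x\in X$ and no further oracle calls.

**Algorithm 3.1** (Tree search) Set $T=\lceil\varepsilon^{-2}\rceil$, and query the endpoints of all paths of length less than $T$.

**Algorithm 3.2** (Two objectives) Set $T=\lceil\varepsilon^{-2}\rceil$. A certificate $\nu$ has *type $i$* if $\mu_i(\nu)\ge\lambda_i$, so every certificate has at least one type.

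*Subroutine* Descend$(w)$. Set $x=w$ and build a path of length $T$ from $w_0$ as follows. At its $k$th point $w'_k$, call the oracle, replace $x$ by $w'_k$ if $F(w'_k)\le F(x)$, and then choose an index $i$ with $f_i(w'_k)\ge f_i(x)$. Return $x$ and the certificate of this path.

*Main loop.* Start with $u=(\infty,\infty)$ and two undefined points $a_1,a_2$. For $k=0,\dots,T-1$, perform the following steps.

**Step 1:** Query $w_k$. If $f_j(w_k)\ge u_j$ for some $j$, set $i_k=j$ and go to Step 3.

**Step 2:** Let $(x,\nu)=\text{Descend}(w_k)$. Let $i$ be a type of $\nu$, and let $j$ be the other index. If $a_j$ is defined and $F(x)\le F(a_j)$, stop. Otherwise set $a_i=x$, $u_j=f_j(x)$ and $i_k=j$.

**Step 3:** Compute $w_{k+1}$ by (2).

The third algorithm follows (2) for all levels at once, but discards ranges of levels as soon as they are settled. For $J\subseteq\{1,\dots,m\}$ and numbers $\tau_i\in[-\infty,\infty]$, $i\notin J$, the *face* $(J,\tau)$ is the set of levels $t$ with $t_i=\tau_i$ for all $i\notin J$.

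**Algorithm 3.3** (Pruned search) Set $\gamma=\varepsilon/(m+1)$, $T=\lceil\gamma^{-2}\rceil$ and $\varepsilon_k=(k+1)\gamma$. Call the following procedure with $J=\{1,\dots,m\}$.

*Procedure* Settle$(J,\tau)$. For each $i\in J$, keep a family $\mathcal I_i$ of nondegenerate closed intervals with disjoint interiors, initially $\{[-\infty,\infty]\}$. A *box* $[a,b]$ is the part of the face obtained by choosing one interval from each family. Initially the only box is *active* and carries the path of length zero. Repeat Steps 1–4 a total of $T$ times.

**Step 1:** Query the endpoint of the path of every active box. For each $i\in J$, subdivide the intervals of $\mathcal I_i$ at the values of $f_i$ just obtained.

**Step 2:** Let $[a,b]$ be a new box inside a formerly active box whose path ends at $w$. If $f_i(w)\ge b_i$ for some $i\in\{1,\dots,m\}$, make $[a,b]$ active and give it that path, extended by one such $i$. All other new boxes are inactive.

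**Step 3:** For every $i\in J$ and every interval in $\mathcal I_i$, call Settle on the smaller face in which $t_i$ is also fixed, at the left endpoint of the interval.

**Step 4:** For every $i\in J$, delete each interval $I\in\mathcal I_i$ for which all levels of the face with $t_i\in I$ are $\varepsilon_{\#J}$-settled.

**Remark 3.1** If $J=\emptyset$, the only box is a single level, and Steps 3 and 4 are void. The test in Step 4 is finite and needs no oracle call, because the status of a level depends only on how it compares with finitely many known values. The algorithms use the values of each $f_i$ only through comparisons, and they never use $L$.

## 4 Convergence Analysis

We begin with two elementary facts.

**Lemma 4.1** *The certificate of a path of length $T$ has value at most $T^{-1/2}$.*

*Proof* For $y\in C$, the nonexpansiveness of $P_C$ gives
$$2T^{-1/2}h_{i_k,w_k}(y)\le\|w_k-y\|^2-\|w_{k+1}-y\|^2+T^{-1}.$$
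Sum over $k<T$ and use $\|w_0-y\|\le1$. □

**Lemma 4.2** *Suppose that, for some $x\in X$, a certificate with value at most $\varepsilon$ and weight vector $\lambda$ is valid at $F(x)$. Then the point returned by (3) has gap at most $\varepsilon$.*

*Proof* Bounding each minimum in (3) by an average gives $\widehat\Gamma_\lambda(x)\le\varepsilon$. By (1), $\Gamma_\lambda\le\widehat\Gamma_\lambda$ on $X$. □

**Theorem 4.1** *Let Assumption 2.1 hold, with $m=2$ and $\lambda\in\Lambda$. Algorithm 3.2 returns a point with $\Gamma_\lambda\le\varepsilon$ after at most $T(T+1)=O(\varepsilon^{-4})$ oracle calls.*

*Proof* The count is clear. By Lemma 4.1, all certificates below have value at most $\varepsilon$. A suitable convex combination of a certificate of type 1 and one of type 2 has weight vector $\lambda$. By Lemma 4.2, it therefore suffices to find $x\in X$ such that certificates of both types are valid at $F(x)$.

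Inside Descend$(w)$, the vector $F(x)$ never increases. Hence the returned point satisfies $F(x)\le F(w)$, and the returned certificate is valid at $F(x)$.

The main loop preserves the following properties, where $\{i,j\}=\{1,2\}$.

- The vector $u$ never increases, and the cuts of the main path are valid at $u$.
- If $a_i$ is undefined, then $u_j=\infty$.
- If $a_i$ is defined, then $u_j=f_j(a_i)$, $F(a_i)\le u$, and a certificate of type $i$ is valid at $F(a_i)$.

Indeed, Step 2 has $F(x)\le F(w_k)<u$, so the update lowers $u_j$ and makes the cut $(j,w_k)$ valid. If $a_j$ is defined, then $f_i(x)<u_i=f_i(a_j)$. Unless the algorithm stops, it follows that $f_j(x)>f_j(a_j)$, so $F(a_j)\le u$ still holds after the update.

If the algorithm stops in Step 2, then $\nu$ and the certificate of $a_j$ are both valid at $F(x)$, as required. Otherwise, let $\nu^*$ be the certificate of the main path, which is valid at the final $u$. At least one of $a_1,a_2$ was defined when $k=0$.

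If both are defined, let $i$ be a type of $\nu^*$ and take $x=a_j$. If only $a_j$ is defined, then $u_j=\infty$ throughout. The main path then uses only the index $i$, so $\nu^*$ has type $i$, and again we take $x=a_j$. □

For general $m$, the link between levels and weights is a fixed point argument.

**Proposition 4.1** *If every level is $\varepsilon$-settled, then for every $\lambda\in\Lambda$ the point returned by (3) has gap at most $\varepsilon$.*

*Proof* Choose real numbers $\alpha_i<\min_Xf_i$ and $\beta_i>\max_Xf_i$, and put $Q=\prod_i[\alpha_i,\beta_i]$. For $t\in Q$, let $\Phi(t)$ be the convex hull of

- the weight vectors of all certificates of value at most $\varepsilon$ that are valid at $t$, and
- the zero vector, if $t$ is attained.

This set is nonempty, convex and compact. Since $X$ is finite, and validity and attainment are closed conditions, $\Phi(t')\subseteq\Phi(t)$ for all $t'$ near $t$. Kakutani's theorem on $Q\times[0,1]^m$ now yields $t\in Q$ and $\mu\in\Phi(t)$ such that $t$ maximizes $\langle\mu-\lambda/2,\cdot\rangle$ over $Q$.

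If $\mu_i>\lambda_i/2$, then $t_i=\beta_i$. No cut with index $i$ is valid there, so $\mu_i=0$, a contradiction. Thus $\mu\le\lambda/2$.

In particular $\sum_i\mu_i<1$, so $t$ is attained by some $x\in X$. Then $t_i>\alpha_i$ for all $i$, which forces $\mu\ge\lambda/2$. Hence $\mu=\lambda/2$.

The certificates of value at most $\varepsilon$ that are valid at $t$ form a convex set. One of them therefore has weight vector $\lambda$. It is valid at $F(x)\le t$, and Lemma 4.2 applies. □

The next lemma shows that a coordinate axis contains few intervals across which $r_X$ can jump. Put
$$M=\exp\big(2^{m-1}(1+2\pi/\gamma)\big).$$

**Lemma 4.3** *Fix $X$, an index $i$, and numbers $\rho\in\mathbb R$ and $0<\gamma\le1$. Let $t^1,\dots,t^K$ be levels, and let*
$$a_1\le t^1_i\le a_2\le t^2_i\le\dots\le a_K\le t^K_i .$$
*Let $\hat t^k$ be $t^k$ with its $i$th coordinate replaced by $a_k$. If $r_X(t^k)\ge\rho+\gamma$ and $r_X(\hat t^k)\le\rho$ for all $k$, then $K\le M$.*

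*Proof* A sequence of $K$ numbers has a monotone subsequence of length at least $\sqrt K$, by the Erdős–Szekeres theorem. Apply this to each of the other $m-1$ coordinates and renumber. We obtain levels $t^1,\dots,t^\ell$ that are monotone in every coordinate, with $\ln K\le2^{m-1}\ln\ell$. Let $I^+$ consist of $i$ and the other nondecreasing coordinates, and let $I^-$ be its complement.

Choose $y_j\in C$ at which every cut valid at $t^j$ has slack at least $\rho+\gamma$. Choose a certificate $\nu_k$ of value at most $\rho$ that is valid at $\hat t^k$, and define
$$\varphi_k(y)=\sum_{i'\in I^+}\sum_z\nu_k(i',z)\big(h_{i',z}(y)-\rho-\gamma\big).$$

If $j<k$, then $t^j\le\hat t^k$ on $I^+$. All cuts in this sum are then valid at $t^j$, so $\varphi_k(y_j)\ge0$.

If $j\ge k$, then $t^j\le\hat t^k$ on $I^-$. The corresponding terms with $i'\in I^-$ are then nonnegative at $y_j$. Adding them and using the value of $\nu_k$ gives $\varphi_k(y_j)\le-\gamma$.

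Each $\varphi_k$ is affine and 1-Lipschitz. For $k\ge2$ it vanishes somewhere between $y_1$ and $y_k$, so $|\varphi_k(w_0)|\le1$. Replace $\varphi_1$ by the constant $-\gamma$, which preserves the inequalities above. Now $\varphi_k(y_j)=\langle u_k,v_j\rangle$, where
$$u_k=(\nabla\varphi_k,\varphi_k(w_0)),\qquad v_j=(y_j-w_0,1)$$
have norm at most $\sqrt2$. Proposition 2.4 gives
$$2\pi\ell\ \ge\ \sum_{j\ne k}\frac{\varphi_k(y_j)}{k-j}\ \ge\ \gamma\sum_{h=1}^{\ell-1}\frac{\ell-h}{h}\ =\ \gamma\ell\Big(\sum_{h=1}^{\ell}\frac1h-1\Big).$$
Hence $\ln\ell\le1+2\pi/\gamma$. □

**Theorem 4.2** *Let Assumption 2.1 hold. For every $\lambda\in\Lambda$, Algorithms 3.1 and 3.3 return a point with $\Gamma_\lambda\le\varepsilon$. Their oracle calls do not depend on $\lambda$, and number at most*
$$m^{\lceil\varepsilon^{-2}\rceil}\qquad\text{and}\qquad\exp\big(O(m^32^m/\varepsilon)\big),$$
*respectively, with an absolute implied constant.*

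*Proof* By Proposition 4.1, correctness follows once every level is $\varepsilon$-settled.

For Algorithm 3.1, take a level $t$ that is not attained. At every queried point some cut is then valid at $t$. Following such cuts from $w_0$ gives a path of length $T$, so $r_X(t)\le\varepsilon$ by Lemma 4.1. The number of calls is at most $1+m+\dots+m^{T-1}\le m^T$.

For Algorithm 3.3, we show that Settle$(J,\tau)$ leaves every level of its face $\varepsilon_k$-settled, where $k=\#J$. After $s$ rounds, the following statements hold.

- Each level of the face is $\varepsilon_k$-settled or lies in a box.
- Each active box carries a path of length $s$ whose cuts are valid throughout the box.
- All levels in an inactive box are attained.

Only the last statement needs an argument. If a box $[a,b]$ becomes inactive in Step 2, then $f_i(w)<b_i$ for all $i$. For $i\in J$, the subdivision in Step 1 forces $f_i(w)\le a_i$, and for $i\notin J$ we have $a_i=b_i$. Thus $F(w)\le a$.

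After $T$ rounds, Lemma 4.1 gives $r_X\le\gamma\le\varepsilon_k$ on the active boxes. This proves the claim, and $\varepsilon_m=\varepsilon$.

It remains to count the calls. Consider an interval $[a,b]\in\mathcal I_i$ that survives Step 4. Some level $t$ of the face with $t_i\in[a,b]$ is not attained and has $r_X(t)>\varepsilon_{k-1}+\gamma$. Let $\hat t$ be $t$ with its $i$th coordinate lowered to $a$. Then $\hat t$ is not attained either. It was $\varepsilon_{k-1}$-settled in Step 3, so $r_X(\hat t)\le\varepsilon_{k-1}$. By Lemma 4.3, at most $M$ intervals of each family survive.

Each round therefore makes at most $M^k$ calls in Step 1, after which each family has at most $2M^k$ intervals. If $Q_k$ is the largest number of calls made by Settle with $\#J=k$, then $Q_0\le T$ and
$$Q_k\le T\big(M^k+2kM^kQ_{k-1}\big).$$
Hence $Q_m\le T(3mTM^m)^m$, whose logarithm is $O(m^32^m/\varepsilon)$. □

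**Remark 4.1** The result for Algorithm 3.1 says that, for every $\lambda$, *some* choice of singleton index sets leads the iteration (2) to gap at most $\varepsilon$ in fewer than $\lceil\varepsilon^{-2}\rceil$ steps. The next section shows that for $m\ge3$ such a choice is exponentially hard to find.

## 5 Worst-Case Examples

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $0<\omega\le1/m$ and $0<\varepsilon\le c\,\omega^2$. There are a half-ball $C$ in dimension $n=O(\varepsilon^{-3})$ and a finite family of mappings $F$, satisfying Assumption 2.1, such that:*

(i) *Each $f_i$ is $C^\infty$, its gradient never vanishes, and $\nabla f_i/\|\nabla f_i\|$ is Lipschitz with a constant polynomial in $1/\varepsilon$.*

(ii) *Suppose that a randomized method makes $Q$ oracle calls at arbitrary points of $\mathbb R^n$. Suppose that, for each $F$ in the family, with probability at least $2/3$ one of these points is an $x\in C$ with $\Gamma_\lambda(x)\le\varepsilon$ for some $\lambda\in\Lambda$ with all $\lambda_i\ge\omega$. Then $Q\ge\exp(c\,\omega^2/\varepsilon)$.*

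(iii) *There is $A>0$, common to the family, such that every $\exp(Af_i)$ is convex. Statement (ii) also holds for these convex, locally Lipschitz objectives.*

It is enough to treat $m=3$, since copies of $f_3$ can be appended and their weights merged. Fix an integer $d\ge5$ and put
$$N=2^{d-1},\qquad V=V_N,\qquad\kappa=\frac1d,\qquad B=\frac{36}{\omega},\qquad\delta=\frac{\kappa}{100B}.$$
Note that $B\ge108$ and $\delta<10^{-4}$.

The objectives will encode a coloring of $V$, in which the position of a vertex represents the three objective levels. Near a vertex of color $j$, objective $j$ can be improved by a very short move out of $C$, so its normal absorbs a large weight. Three substantial weights can then be balanced only where all three colors meet.

### 5.1 The Coloring

Let $\sigma$ be a Sperner coloring of $V_{N/8}$. For each $v\in V$, fix a point $w(v)\in V_{N/8}$ with $\|w(v)-v/8\|_\infty\le2/3$. For instance, take a vertex with largest barycentric coordinate in a grid triangle containing $v/8$. Define
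$$\chi(v)=\sigma(w(v))-1,$$
where colors and coordinate indices are read modulo 3. If $w(v)_i=0$, then $\chi(v)\in\{i,i+1\}$.

A *corner* is a vector $c\in\mathbb Z_+^3$ with coordinate sum $N-2$. The set $\Delta(c)=\{v\in V:v\ge c\}$ has six points. Color $i$ is *present* at $c$ if $c_i=0$ or if $\chi$ takes the value $i$ on $\Delta(c)$.

**Lemma 5.1** *If all three colors are present at $c$, then $w(\Delta(c))$ contains three mutually adjacent points with distinct $\sigma$-colors.*

*Proof* For $v,v'\in\Delta(c)$ we have $\|w(v)-v'/8\|_\infty\le2/3+1/4<1$. Hence distinct points of $w(\Delta(c))$ are adjacent.

Suppose that $c_i=0$. Taking $v'$ with $v_i'=0$ shows that $w(v)_i=0$ on $\Delta(c)$. Then $\chi$ omits $i+2$ there, so $c_{i+2}=0$. Repeating the argument gives $c=0$, which is impossible. Thus no $c_i$ vanishes, and $\chi$ takes all three values on $\Delta(c)$. □

### 5.2 The Objectives

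Write each $k\in\{0,\dots,N\}$ as a string $k_1\dots k_d$ of $d$ bits. Take orthonormal vectors $e_u$ indexed by binary strings $u$, and put
$$P_k=d^{-1/2}\sum_{j=1}^de_{k_1\dots k_j},\qquad R_k=d^{-1/2}\sum_{j:\,k_j=0}e_{k_1\dots k_{j-1}1}.$$
Then $\langle R_k,P_l\rangle=\kappa\,\mathbf 1[k<l]$. Take also orthonormal vectors $Z_v$, $v\in V$.

By Proposition 2.5, we may replace all these by vectors in $\mathbb R^s$, with $s=O(d/\delta^2)$, that have squared norms at most $1+\delta/20$ and satisfy
$$\big|\langle R_k,P_l\rangle-\kappa\,\mathbf 1[k<l]\big|\le\frac{\delta}{20},\qquad\big|\langle Z_v,Z_{v'}\rangle-\mathbf 1[v=v']\big|\le\frac{\delta}{20}.\tag{4}$$

The variable is $x=(p,q,\xi_1,\xi_2,\xi_3,\zeta)\in\mathbb R\times\mathbb R^3\times(\mathbb R^s)^4$, and
$$C=\{x:\|x\|\le3,\ p\ge0\},\qquad w_0=0 .$$
We rescale to radius one at the end.

Put $a_{ii}=2$ and $b_{ii}=B$, and put $a_{ij}=-1$ and $b_{ij}=1$ for $i\ne j$. For $i,j\in\{1,2,3\}$ and $v\in V$, define
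$$\ell_{i,v,j}(x)=\sum_{l=1}^3a_{il}\langle R_{v_l},\xi_l\rangle+a_{ij}q_j+b_{ij}\,p .$$
This linear function is 3-Lipschitz if $i\ne j$ and $(B+1)$-Lipschitz if $i=j$. Moreover,
$$\sum_{i=1}^3\ell_{i,v,j}(x)=(B+2)p\ge0\qquad\text{for }x\in C.\tag{5}$$
Next define
$$H_{i,v}(x)=\max\Big\{\ell_{i,v,\chi(v)}(x),\ \ \max_j\ell_{i,v,j}(x)+\frac\kappa4\big(\|\zeta-Z_v\|-0.95\big)\Big\}.\tag{6}$$
The second branch hides the color of $v$ unless $\zeta$ is near $Z_v$.

Adjoin one more index $*=(-1,-1,-1)$, set $H_{i,*}(x)=Bp$, and write $V^*=V\cup\{*\}$. Every $H_{i,v}$ is convex and $2B$-Lipschitz, and increases in $p$ at rate at least one.

Let $r=\delta/(20B)$. Average $H_{i,v}$ over a ball of radius $r/2$, and convolve the result with an even $C^\infty$ probability density supported in a ball of radius $r/2$. This gives a smooth, convex, $2B$-Lipschitz function $\widetilde H_{i,v}$ with
$$H_{i,v}\le\widetilde H_{i,v}\le H_{i,v}+\delta/10,\qquad\partial_p\widetilde H_{i,v}\ge1,\qquad\|\nabla^2\widetilde H_{i,v}\|=O(Bn/r).$$

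Fix a nondecreasing $C^\infty$ function $h$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put
$$\psi(\tau)=\frac{\delta\,\tau}{10(N+1)}+4\kappa\,h(\tau),\qquad\beta=\frac{10\ln\#V^*}{\delta}.$$
Finally, define $f_i(x)$ as the unique real $t$ such that
$$\sum_{v\in V^*}\exp\Big(\beta\big(\widetilde H_{i,v}(x)-\psi(t-v_i)\big)\Big)=1.\tag{7}$$
The left side decreases strictly from $\infty$ to $0$ as $t$ grows, so $f_i(x)\le t$ exactly when it is at most one. In particular,
$$f_i(x)\le t\ \Longrightarrow\ H_{i,v}(x)\le\psi(t-v_i)\ \text{ for all }v\in V^*,\tag{8}$$
$$H_{i,v}(x)\le\psi(t-v_i)-\delta/5\ \text{ for all }v\in V^*\ \Longrightarrow\ f_i(x)\le t.\tag{9}$$

**Lemma 5.2** *Each $f_i$ is $C^\infty$, Lipschitz and quasiconvex, and its gradient never vanishes. The normalized gradient is Lipschitz with constant $O(Bn/r+B^2\beta)$. The function $\exp(Af_i)$ is convex for some $A>0$ independent of $\sigma$. The values and gradients of $f_1,f_2,f_3$ at any point can be computed from at most 12 values of $\sigma$.*

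*Proof* The left side of (7) is convex in $x$, so $f_i$ is quasiconvex. Let $\rho_v$ denote the terms of (7) at $t=f_i(x)$. By the implicit function theorem, $f_i$ is smooth and
$$\nabla f_i=\frac{U}{\sum_v\rho_v\,\psi'(f_i-v_i)},\qquad U=\sum_v\rho_v\nabla\widetilde H_{i,v},\qquad1\le\|U\|\le2B .$$
Since $\inf\psi'>0$, the gradient is bounded, and it is never zero.

From $\nabla\rho_v=\beta\rho_v\big(\nabla\widetilde H_{i,v}-\psi'(f_i-v_i)\nabla f_i\big)$ we obtain $\sum_v\|\nabla\rho_v\|\le4B\beta$. This gives the stated Lipschitz constant for $U$, and hence for $U/\|U\|$.

If $A\ge\sup|\psi''|/\inf\psi'$, then $u\mapsto\psi(A^{-1}\ln u-v_i)$ is concave on $(0,\infty)$. After substituting $t=A^{-1}\ln u$, the left side of (7) is jointly convex in $(x,u)$. The set where it is at most one is the epigraph of $\exp(Af_i)$.

By (6), near a given point $\widetilde H_{i,v}$ does not depend on the coloring unless $\|\zeta-Z_v\|\le0.96$. Suppose this inequality holds for $k$ vertices, and let $\bar Z$ be the mean of their vectors $Z_v$. Averaging over these vertices and using (4), we get
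$$0.96^2\ge\frac1k\sum\|Z_v\|^2-\|\bar Z\|^2\ge1-\frac1k-\frac{\delta}{10}.$$
Hence $k\le12$. □

The $f_i$ have no local minimizers, so they satisfy the requirements of Assumption 2.1.

### 5.3 Points with a Small Gap

**Lemma 5.3** *Let $x\in C$ and $t=F(x)$. There is a corner $c$ with $c_i\le\max\{0,t_i\}$ for all $i$. If some color is not present at such a corner, then $\Gamma_\lambda(x)\ge\omega\delta/12$ for every $\lambda\in\Lambda$ with all $\lambda_i\ge\omega$.*

*Proof* Put $\tilde c_i=\max\{0,\lfloor t_i\rfloor\}$. If $\sum_i\tilde c_i\le N-3$, then some $v\in V$ has $v_i\ge\tilde c_i+1>t_i$ for all $i$. By (5) and (8),
$$0\le\sum_i\ell_{i,v,\chi(v)}(x)\le\sum_i\psi(t_i-v_i)<0,$$
a contradiction. So there is a corner $c\le\tilde c$.

Applying (8) with $v=*$ gives $\psi(t_i+1)\ge Bp\ge0$, and so $t_i\ge-1$. For $v\in V$, it follows that
$$\psi(t_i-v_i)\ge-\delta/10\ \text{ always},\qquad\psi(t_i-v_i)\ge4\kappa\ \text{ if }v_i<c_i.\tag{10}$$

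Suppose that color $k$ is not present at $c$. Define a point $y\in C$ by
$$p=0,\qquad q_k=0,\qquad q_j=\delta\ \ (j\ne k),\qquad\xi_l=P_{c_l},\qquad\zeta=\frac16\sum_{v\in\Delta(c)}Z_v .$$
We claim that $f_i(y')\le t_i$ in the following two situations:

- $i=k$, and $y'$ is any point with $\|y'-y\|\le\delta/6$;
- $i\ne k$, and $y'$ is obtained from $y$ by lowering $p$ by $3\delta/B$.

In both, $\|y'-y\|\le\delta/6$. The claim gives $D_k(y;x)\ge\delta/6$, and $D_i(y;x)\ge-3\delta/B=-\omega\delta/12$ for $i\ne k$. Hence
$$\Gamma_\lambda(x)\ge\frac{\omega\delta}{6}-\frac{\omega\delta}{12}=\frac{\omega\delta}{12}.$$

To prove the claim, we check the hypothesis of (9) at $y'$. By (4),
$$\ell_{i,v,j}(y)\le\kappa E_{i,v}+\delta/5+a_{ij}q_j,\qquad E_{i,v}=\sum_la_{il}\,\mathbf 1[v_l<c_l].$$
We always have $E_{i,v}\le2$ and $a_{ij}q_j\le2\delta$. Furthermore, $E_{i,v}=0$ if $v\in\Delta(c)$, and $E_{i,v}\le-1$ if $v\notin\Delta(c)$ and $v_i\ge c_i$.

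The term $\frac\kappa4(\|\zeta-Z_v\|-0.95)$ in (6) is at most $\kappa/3$ at $y$. For $v\in\Delta(c)$ it is at most $-\kappa/150$, because (4) gives $\|\zeta-Z_v\|^2\le5/6+\delta/5<0.92^2$.

*Case 1: either branch of (6) for $v\in V\setminus\Delta(c)$, or the second branch for $v\in\Delta(c)$.* By (10) and the bounds just listed, the value of the branch at $y$ is at most
$$\psi(t_i-v_i)-\kappa/150+2.3\,\delta .$$
Moving to $y'$ adds at most $2B\cdot\delta/6=\kappa/300$. Since $\kappa/300=B\delta/3\ge36\delta$, the result is at most $\psi(t_i-v_i)-\delta/5$.

*Case 2: the first branch for $v\in\Delta(c)$.* Here $j=\chi(v)\ne k$, so $q_j=\delta$. If $j\ne i$, then $\ell_{i,v,j}$ is 3-Lipschitz, and
$$\ell_{i,v,j}(y')\le\delta/5-\delta+\delta/2=-0.3\,\delta .$$
If $j=i$, then $i\ne k$, and
$$\ell_{i,v,i}(y')\le\delta/5+2\delta-3\delta=-0.8\,\delta .$$
By (10), both values are at most $\psi(t_i-v_i)-\delta/5$.

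*Case 3: $v=*$.* If $i\ne k$, then $H_{i,*}(y')=-3\delta$, while $\psi(t_i+1)\ge0$. If $i=k$, then $t_k\ge c_k\ge1$, because color $k$ is not present. Thus $\psi(t_k+1)\ge4\kappa$, while $H_{k,*}(y')\le B\delta/6=\kappa/600$.

This proves the claim. □

*Proof of Theorem 5.1* Scale the variable by $1/3$, so that $C$ has radius one. The bound of Lemma 5.3 becomes
$$\frac{\omega\delta}{36}=\frac{\omega^2}{129600\,d}.$$
It exceeds $\varepsilon$ if we take $d=\lfloor\omega^2/(130000\,\varepsilon)\rfloor$. When the constant $c$ of the theorem is small enough, $d$ exceeds any prescribed absolute constant. The dimension is
$$n=4+4s=O(d^3/\omega^2)=O(\varepsilon^{-3}).$$
The numbers $B$, $1/r$ and $\beta$ are polynomial in $1/\varepsilon$, so (i) follows from Lemma 5.2.

Let $\sigma$ range over all Sperner colorings of $V_{N/8}$, and simulate the method in (ii). Each oracle call costs at most 12 color queries. After each call at a point of $C$, compute a corner as in Lemma 5.3 and query the colors of its six points. If the call was made at a point with gap at most $\varepsilon$, all three colors are present, and Lemma 5.1 solves the Sperner problem.

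Proposition 2.6 gives $18Q=\Omega(2^{d/2})$. Hence $Q\ge2^{d/4}$ for large $d$, which proves (ii).

Finally, passing from $f_i$ to $\exp(Af_i)$ changes neither the sublevel sets nor the cost of the simulation. Together with Lemma 5.2, this proves (iii). □

**Corollary 5.1** *Fix $m\ge3$ and $\lambda\in\Lambda$. Over all dimensions and all problems satisfying Assumption 2.1, the deterministic and the randomized oracle complexity of finding a point with $\Gamma_\lambda\le\varepsilon$ are both $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof* Combine Theorem 4.2 with Theorem 5.1 for $\omega=\min_i\lambda_i$, counting the output as one more call. □

**Remark 5.1** By Proposition 2.2(iii), the lower bound also applies to the usual residual
$$\operatorname{dist}\Big(0,\ \sum_i\lambda_i\frac{\nabla f_i(x)}{\|\nabla f_i(x)\|}+N_C(x)\Big),$$
with $\varepsilon/2$ in place of $\varepsilon$. Theorem 5.1(iii) does not conflict with the rate $k^{-1/2}$ for convex weighted sums, because there the weights multiply unnormalized gradients.

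## 6 Conclusion and Outlook

For Lipschitz, essentially quasiconvex objectives on a bounded convex set, as in Assumption 2.1, we have shown what it costs to honor the weights of a normalized subgradient method. With two objectives, the cost is polynomial. With any fixed number from three on and fixed positive weights, the best dimension-free rate is $1/\log k$. It is achieved by running projected subgradient steps for many objective levels at once and discarding the levels that are settled.

Three questions remain. We have not determined the exact exponent for two objectives. We do not know how the exponent should depend on $m$, or whether $\exp(\Omega(\varepsilon^{-2}))$ calls are necessary when $m$ grows with $1/\varepsilon$. Finally, our examples use the constraint $p\ge0$, and it would be interesting to have a matching lower bound for equal weights when all equilibria are interior.
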